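# A Short Proof of the Screening Rule for $\ell_1$-Regularized Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuang, Geng, and Page showed that the blocks of an $\ell_1$-regularized Ising estimate can be read off by thresholding the empirical second moments. We derive both directions of their theorem from one identity, which gives the exact cost of the edges crossing a cut. The identity comes from a change of variables in the partition function, and the theorem then follows from $1\le\cosh t\le e^{t^2/2}$. The proof uses no Karush–Kuhn–Tucker conditions, no convexity or differentiation of the log-partition function, and no uniqueness theorem. A centered form of the identity handles models with unary potentials.

## 1 Introduction

Screening rules locate zeros of a sparse estimate before the estimate is computed [El Ghaoui et al., 2010, Tibshirani et al., 2012]. For graphical models they can be exact. Witten et al. [2011] and Mazumder and Hastie [2012] proved that the graphical lasso has the same connected components as the thresholded sample covariance matrix. Kuang et al. [2017] proved the analogous theorem for Ising models, whose likelihood is in general intractable.

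Table 1 lists the two approaches to the Ising theorem that we know of. Kuang et al. [2017] follow the Gaussian argument. They compute the moments between disconnected blocks, solve each block separately, and check that the assembled matrix meets the Karush–Kuhn–Tucker (KKT) conditions. Convexity makes this matrix optimal, and uniqueness, left implicit, identifies it with the estimate. Vu [2018] starts instead from the invariance of the partition function under spin flips. His theory of convex, group-invariant estimators yields a thresholding reduction for many problems at once, corresponding here to the sufficiency direction.

Table 1: What each approach uses

| | Sufficiency | Necessity |
|---|---|---|
| Kuang et al. [2017] | block independence, gradient of $\log Z$, KKT conditions, convexity, block subproblems, uniqueness | block independence, gradient of $\log Z$, KKT conditions |
| Invariance [Vu, 2018] | spin flips, convexity, and strict convexity to cover every minimizer | needs a separate argument |
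| This paper | one flip, and $\cosh t>1$ for $t\ne0$ | the same flip, and $\cosh t\le e^{t^2/2}$ |

Both approaches go through convex analysis, although the rule itself only compares numbers with a threshold. This raises a question: *can the rule be read directly from the objective function?* It can, and our contributions are as follows.

- We compute exactly how the objective changes when all edges across a cut are deleted. Necessity and sufficiency each follow in a few lines, for every partition, every $\lambda\ge0$, and every minimizer, including ties at the threshold.
- We adapt the computation to unary potentials, which destroy the flip symmetry. This recovers the generalized rule of Kuang et al. [2017].

The theorems are due to Kuang et al. [2017], and the use of sign symmetry for screening is due to Vu [2018]. Pairing configurations to produce a hyperbolic cosine is a standard device in statistical mechanics. What we add is the observation that the resulting identity proves the whole theorem. The main text states and explains the results, and the supplement proves them without appeal to any cited result.

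## 2 Notation and Background

### 2.1 Ising Models

Write $V=\{1,\dots,p\}$ and $\Omega=\{-1,1\}^p$. For a real symmetric $p\times p$ matrix $\theta$ with zero diagonal, set

$$
H_\theta(x)=\sum_{i<j}\theta_{ij}x_ix_j,\qquad Z(\theta)=\sum_{x\in\Omega}e^{H_\theta(x)},\qquad \mathrm P_\theta(x)=\frac{e^{H_\theta(x)}}{Z(\theta)} .
$$

Expectation under $\mathrm P_\theta$ is denoted by $\mathbb E_\theta$. The average over a dataset $\mathbb X=\{x^{(1)},\dots,x^{(n)}\}$ of points of $\Omega$ is denoted by $\mathbb E_{\mathbb X}$, and $S_{ij}=\mathbb E_{\mathbb X}X_iX_j$. For $\lambda\ge0$, the penalized negative log-likelihood is

$$
F(\theta)=\log Z(\theta)+\sum_{i<j}\big(\lambda|\theta_{ij}|-S_{ij}\theta_{ij}\big). \tag{1}
$$

An estimate $\hat\theta$ is any minimizer of $F$. One exists when $\lambda>0$, because $F$ is continuous and $F(\theta)\ge\lambda\sum_{i<j}|\theta_{ij}|$. When $\lambda=0$, statements about $\hat\theta$ presuppose that it exists, as they do in the original theorem.

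### 2.2 Blockwise Solutions

We regard a pair $\{i,j\}$ with $i\neq j$ and $\theta_{ij}\ne0$ as an edge of weight $\theta_{ij}$.

**Definition 1.** A matrix $\theta$ is *blockwise* for a partition $\{C_1,\dots,C_L\}$ of $V$ if none of its edges joins two different blocks.

A pair *crosses* a set $C\subseteq V$ if exactly one of its members lies in $C$. To *split $\theta$ along $C$* is to write $\theta=\alpha+\beta$, where $\beta$ keeps the entries on crossing pairs and $\alpha$ keeps all the others. Thus $\theta$ is blockwise exactly when its split along each block has $\beta=0$.

## 3 The Screening Rule

### 3.1 Main Results

**Theorem 1** (Kuang et al., 2017, Theorem 1). Fix a dataset, a parameter $\lambda\ge0$, and a partition of $V$. A minimizer $\hat\theta$ of (1) is blockwise for the partition if and only if

$$
|S_{ij}|\le\lambda\quad\text{whenever $i$ and $j$ lie in different blocks.} \tag{2}
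$$

Our proof rests on the following identity.

**Lemma 1.** If $\alpha+\beta$ is a split along $C$, then

$$
F(\alpha+\beta)-F(\alpha)=\log\mathbb E_\alpha\cosh H_\beta(X)+\sum_{i\in C,\,j\notin C}\big(\lambda|\beta_{ij}|-S_{ij}\beta_{ij}\big). \tag{3}
$$

The two terms in (3) explain the rule. The first is positive as soon as any edge crosses $C$, but it is only quadratic in small weights. The second scales linearly with the weights. If no crossing moment exceeds $\lambda$ in absolute value, the second term is nonnegative, so crossing edges can only increase the objective. If one does exceed $\lambda$, a light edge on that pair gives a linear gain at a quadratic cost.

### 3.2 Comparison with the Invariance Argument

Stripped of its generality and applied to one cut, the idea of Vu [2018] gives

$$
\log Z(\alpha)\le\tfrac12\log Z(\alpha+\beta)+\tfrac12\log Z(\alpha-\beta)=\log Z(\alpha+\beta).
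$$

This uses the convexity of $\log Z$, and it shows that under (2) *some* minimizer is blockwise. Theorem 1 requires two more facts. The inequality must be strict for $\beta\ne0$, and its slack must vanish to first order at $\beta=0$. Neither holds for every convex invariant function, as the zero function and the $\ell_1$ norm respectively show. Lemma 1 evaluates the slack, so the flip alone supplies the inequality and both further facts.

### 3.3 Consequences

Applying Theorem 1 to the partition $\{\{i\},V\setminus\{i\}\}$ shows that node $i$ is isolated exactly when $\lambda\ge\max_{j\ne i}|S_{ij}|$. Hence $\hat\theta=0$ exactly when $\lambda\ge\max_{i\ne j}|S_{ij}|$. Both thresholds appear in Kuang et al. [2017].

Our sufficiency proof compares $\hat\theta$ only with matrices obtained from it by deleting edges. It therefore applies unchanged when (1) is minimized over a class of graphs closed under edge deletion, such as forests or graphs of bounded degree. These constraints are generally nonconvex.

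## 4 Generalization

To include unary potentials, allow $\theta$ an unpenalized diagonal and put

$$
H_\theta(x)=\sum_i\theta_{ii}x_i+\sum_{i<j}\theta_{ij}x_ix_j,\qquad
F(\theta)=\log Z(\theta)-\mathbb E_{\mathbb X}H_\theta(X)+\lambda\sum_{i<j}|\theta_{ij}|, \tag{4}
$$

with $Z$ and $\mathrm P_\theta$ defined from $H_\theta$ as before. Let $m_i=\mathbb E_{\mathbb X}X_i$ and $K_{ij}=S_{ij}-m_im_j$.

**Theorem 2** (Kuang et al., 2017, Theorem 7). A minimizer $\hat\theta$ of (4) is blockwise for a partition if and only if $|K_{ij}|\le\lambda$ whenever $i$ and $j$ lie in different blocks.

Centering now takes the place of the flip. We write each crossing interaction as $(x_i-m_i)(x_j-\mu_j)$, where $m_i$ is a mean under the *data* and $\mu_j$ is a mean under the *model without crossing edges*. The first factor makes the data average equal to $K_{ij}$, and the second makes the model average zero. The inequality $e^z\ge1+z$ then replaces $\cosh z\ge1$.

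This use of $e^z\ge1+z$ is the classical Gibbs–Bogoliubov argument. Centering at data or model means is also familiar from the training of Boltzmann machines [Montavon and Müller, 2012, Melchior et al., 2016]. Supplement B gives the proof.

## 5 Conclusion

The Ising screening rule follows from an exact formula for the cost of a cut. Deleting all crossing edges proves sufficiency, and inserting a single crossing edge proves necessity. After centering, the same two comparisons prove the rule with unary potentials.

## References

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. Technical report, University of California, Berkeley, 2010.

Z. Kuang, S. Geng, and D. Page. A screening rule for $\ell_1$-regularized Ising model estimation. In *Advances in Neural Information Processing Systems 30*, 2017.

R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13:781–794, 2012.

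J. Melchior, A. Fischer, and L. Wiskott. How to center deep Boltzmann machines. *Journal of Machine Learning Research*, 17, 2016.

G. Montavon and K.-R. Müller. Deep Boltzmann machines and the centering trick. In *Neural Networks: Tricks of the Trade*, 2nd edition. Springer, 2012.

R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor, and R. J. Tibshirani. Strong rules for discarding predictors in lasso-type problems. *Journal of the Royal Statistical Society, Series B*, 74:245–266, 2012.

V. Q. Vu. Group invariance and computational sufficiency. arXiv:1807.05985, 2018.

D. M. Witten, J. H. Friedman, and N. Simon. New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics*, 20:892–900, 2011.

# Supplement

## A Proofs of the Main Results

### A.1 Proof of Lemma 1

*Proof.* Negating the coordinates in $C$ permutes $\Omega$, preserves $H_\alpha$, and negates $H_\beta$. Hence

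$$
Z(\alpha+\beta)=\sum_{x\in\Omega}e^{H_\alpha(x)}\,\frac{e^{H_\beta(x)}+e^{-H_\beta(x)}}2=Z(\alpha)\,\mathbb E_\alpha\cosh H_\beta(X).
$$

Substituting into (1) gives (3), since $\alpha$ and $\beta$ have disjoint supports. $\square$

### A.2 Proof of Theorem 1

*Proof.* *Sufficiency.* Assume (2), and split $\hat\theta=\alpha+\beta$ along any block $C$. In (3), the left side is at most $0$ and the sum is at least $0$, so $\mathbb E_\alpha\cosh H_\beta(X)\le1$. Since $\mathrm P_\alpha$ is positive everywhere and $\cosh z>1$ for $z\ne0$, the function $H_\beta$ vanishes on $\Omega$. So do its coefficients $\beta_{ij}=2^{-p}\sum_{x\in\Omega}x_ix_jH_\beta(x)$.

*Necessity.* Let $\hat\theta$ be blockwise, let $C$ be a block, and take $i\in C$ and $j\notin C$. Apply (3) with $\alpha=\hat\theta$ and with $\beta$ the single edge $\{i,j\}$ of weight $t\neq0$. Then $H_\beta(x)=\pm t$, so

$$
0\le\log\cosh t+\lambda|t|-S_{ij}t\le\tfrac12t^2+\lambda|t|-S_{ij}t .
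$$

Dividing by $|t|$ and letting $t\to0$ from each side gives $|S_{ij}|\le\lambda$. $\square$

## B Generalization

In this section, $H_\theta$ and $F$ are those of (4).

### B.1 A Lemma

Fix $C\subseteq V$. Let $\alpha$ be a symmetric matrix that vanishes on crossing pairs, and let $\beta$ be one that is supported on them. Put $\mu_j=\mathbb E_\alpha X_j$ for $j\notin C$, and

$$
G(x)=\sum_{i\in C,\,j\notin C}\beta_{ij}(x_i-m_i)(x_j-\mu_j).
$$

Expanding the products shows that $H_\alpha+G$ differs by a constant from $H_\theta$, where

$$
\begin{aligned}
\theta_{ij}&=\alpha_{ij}+\beta_{ij} &&(i\ne j),\\
\theta_{jj}&=\alpha_{jj}-\textstyle\sum_{i\in C}\beta_{ij}m_i &&(j\notin C),\\
\theta_{ii}&=\alpha_{ii}-\textstyle\sum_{j\notin C}\beta_{ij}\mu_j &&(i\in C).
\end{aligned} \tag{5}
$$

**Lemma 2.** Every symmetric $\theta$ arises from such a pair $(\alpha,\beta)$ through (5). For every such pair, $\mathbb E_\alpha G(X)=0$ and

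$$
F(\theta)-F(\alpha)=\log\mathbb E_\alpha e^{G(X)}+\sum_{i\in C,\,j\notin C}\big(\lambda|\beta_{ij}|-K_{ij}\beta_{ij}\big). \tag{6}
$$

*Proof.* Because $\alpha$ has no crossing edge, $e^{H_\alpha(x)}$ is a function of the coordinates in $C$ times a function of the other coordinates. The two groups are therefore independent under $\mathrm P_\alpha$, and $\mu$ depends only on the submatrix of $\alpha$ indexed by $V\setminus C$. Independence and $\mathbb E_\alpha(X_j-\mu_j)=0$ give $\mathbb E_\alpha G(X)=0$.

Given $\theta$, solve (5) from top to bottom. The first line determines $\beta$ and the off-diagonal entries of $\alpha$. The second determines $\alpha_{jj}$ for $j\notin C$, and hence $\mu$. The third then determines $\alpha_{ii}$ for $i\in C$.

Adding a constant to $H$ does not change $\log\sum_x e^{H(x)}-\mathbb E_{\mathbb X}H(X)$. We may therefore compute $F(\theta)$ from $H_\alpha+G$, which gives

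$$
F(\theta)-F(\alpha)=\log\mathbb E_\alpha e^{G(X)}-\mathbb E_{\mathbb X}G(X)+\lambda\sum_{i\in C,\,j\notin C}|\beta_{ij}| .
$$

This is (6), since $\mathbb E_{\mathbb X}(X_i-m_i)(X_j-\mu_j)=K_{ij}$ for any value of $\mu_j$. $\square$

### B.2 Proof of Theorem 2

*Proof.* *Sufficiency.* Assume the threshold condition, let $C$ be any block, and represent $\hat\theta$ by $(\alpha,\beta)$ as in Lemma 2. In (6), the left side is at most $0$ and the sum is at least $0$, so $\mathbb E_\alpha e^{G}\le1$. As $\mathbb E_\alpha G=0$, this says $\mathbb E_\alpha(e^G-1-G)\le0$. Since $\mathrm P_\alpha$ is positive everywhere and $e^z>1+z$ for $z\ne0$, the function $G$ vanishes on $\Omega$. Thus $\beta_{ij}=2^{-p}\sum_{x\in\Omega}x_ix_jG(x)=0$ on every crossing pair.

*Necessity.* Let $\hat\theta$ be blockwise, let $C$ be a block, and take $i\in C$ and $j\notin C$. Apply (6) with $\alpha=\hat\theta$ and with $\beta$ the single edge $\{i,j\}$ of weight $t\neq0$. Then $|G|\le4|t|$ and $\mathbb E_\alpha G=0$, so $\mathbb E_\alpha e^G=1+O(t^2)$ as $t\to0$. Therefore

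$$
0\le\lambda|t|-K_{ij}t+O(t^2).
$$

Dividing by $|t|$ and letting $t\to0$ from each side gives $|K_{ij}|\le\lambda$. $\square$
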